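# Private Information Damps Poincaré Cycles: No-Regret Learning without Averaging in Smoothed Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In zero-sum imperfect information games (IIG), no-regret learning controls only the average policy, and the current policy can cycle forever. We show that private information and random rewards make these cycles nearly harmless. We consider two-player zero-sum games with perfect recall and depth $H$. Every action is played with probability at least $\tau$, and the rewards at each information state are perturbed once by independent noise of density at most $1/\sigma$. Let $\delta$ be the largest probability, under uniform play, with which either player can guess an information state of the other.

With high probability, any profile that does not lose head-to-head to an $\varepsilon$-equilibrium has exploitability at most $C(\varepsilon+\tilde O(\delta^2))$. Here $C=(\tau^{-H}/\sigma)^{O(1)}$ is independent of the number of information states. Hence, for every no-regret algorithm, the mean exploitability of the iterates is at most $C$ times that of their average, plus $\tilde O(C\delta^2)$. For continuous-time Follow the Regularized Leader we obtain a bound at every time, and we show that the exponent in $\delta^2$ is optimal. In the same model, plain counterfactual regret minimization converges at rate $C(1/T+\tilde O(\delta)/\sqrt T)$.

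## 1 Introduction

This paper asks when the policies produced by self-play need to be averaged. Regret minimization in a two-player zero-sum game drives the average policy to equilibrium, but an average of neural networks is hard to maintain. The current policy has no such guarantee. Follow the Regularized Leader (FoReL) is Poincaré recurrent in zero-sum matrix games with an interior equilibrium (Mertikopoulos et al., 2018), and Perolat et al. (2021) extended this to sequential IIG. They restored convergence by adding a policy-dependent term to the reward, a method later used to master Stratego (Perolat et al., 2022).

Recurrence does not say how exploitable the cycles of a large game are, and some observations suggest that they can be mild. Heads-up limit hold'em was essentially solved using the current policy of CFR⁺ (Bowling et al., 2015). Learning can fail in a complete-information all-pay auction and succeed once the bidders have private types (Bichler et al., 2025).

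We prove a general theorem in this direction. It concerns *smoothed* two-player zero-sum IIG, which have trembles of size $\tau$ and one fixed random perturbation of the rewards. The game tree, the base payoffs and the correlation between the players' signals are arbitrary, and the rewards are policy-independent. The key parameter is the *exposure* $\delta$, the probability of guessing an information state of the opponent. With $C=(\tau^{-H}/\sigma)^{O(1)}$, and with high probability over the perturbation, our contributions are these:

- Head-to-head play certifies exploitability. A profile that ties with an $\varepsilon$-equilibrium is a $C(\varepsilon+\tilde O(\delta^2))$-equilibrium (Section 4). In rock-paper-scissors, by contrast, rock ties with the exact equilibrium.
- For every sequence of policies, mean exploitability is at most $C$ times the average regret, plus $\tilde O(C\delta^2)$. For continuous-time FoReL, the policy at each time $t$ has exploitability $O(1/t)+\tilde O(C\delta^2)$ (Section 5).
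- Counterfactual regret minimization (CFR), with simultaneous updates and no prediction, converges at rate $C(1/T+\tilde O(\delta)/\sqrt T)$ (Section 6).
- Cycles of exploitability $\Omega(\delta^2)$ can persist. The head-to-head bound needs trembles, and its constant must be exponential in $H$ (Section 7).

The results are therefore informative at fixed depth as private information grows. They do not give useful numerical bounds for poker.

### 1.1 Related Work

Three lines of work are relevant: last-iterate convergence, the speed of regret matching, and randomly perturbed games.

**Last-iterate convergence.** General positive results for zero-sum games rely on the design of the learner. They use optimism (Lee et al., 2021), regularized payoffs (Perolat et al., 2021; Sokota et al., 2023; Liu et al., 2024), or play an average computed internally (Cai et al., 2025). They can reach arbitrary accuracy, but each covers particular algorithms. Our main inequality is a property of the game and covers all algorithms at once, at the price of an unavoidable additive term.

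**The speed of regret matching.** CFR (Zinkevich et al., 2007) and CFR⁺ (Tammelin, 2014) often beat their $1/\sqrt T$ guarantee. Waugh and Bagnell (2015) suggested that the two learners smooth the objective for each other. Recent analyses treat stabilized, predictive or alternating variants (Farina et al., 2023; Zhang et al., 2025; Sullins and Kash, 2026; Nguyen et al., 2026). We keep the original update rule and handle trembles as in Farina et al. (2017).

**Randomly perturbed games.** The idea that private payoff shocks remove mixing is Harsanyi's (1973), and trembles are Selten's (1975). Learning with a continuum of shocks has been studied through smoothed and Bayesian best-response dynamics (Fudenberg and Kreps, 1993; Hofbauer and Sandholm, 2002; Ely and Sandholm, 2005). Our games are finite and sequential, and the noise is drawn once, as in smoothed analysis (Spielman and Teng, 2004). The closest work of that kind is by Anagnostides and Sandholm (2024). They prove an error bound for Gaussian-perturbed matrix games, with a constant polynomial in the dimensions, and deduce linear rates for optimistic and extragradient methods.

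Our proof also borrows two ideas. Margin conditions yield fast rates in statistics (Tsybakov, 2004). Bounded densities make near-ties unlikely (Beier and Vöcking, 2006), and our joint version of this fact is analogous to the estimate of Minami (1996) for random operators.

## 2 Warming up: Matching Pennies with Private Types

We first show the mechanism in Harsanyi's continuum model.

**The game.** The players choose $a,b\in\{-1,1\}$ after privately seeing independent types $\theta_1,\theta_2$, uniform on $[-\sigma,\sigma]$. Player 2 pays player 1 the amount $ab+\theta_1a-\theta_2b$. At equilibrium each player follows the sign of their type. Let $f_i(\theta_i)$ be the mean action of player $i$ under some policy, and put $m_i=\mathbb Ef_i$. The loss of that policy against the equilibrium is $L_i=\mathbb E[|\theta_i|-\theta_if_i]$.

**Exploitability is nearly linear.** For every real $z$ we have $\mathbb E|\theta_i+z|\le\sigma/2+z^2/(2\sigma)$. Applying this to $\mathbb E[(\theta_i+z)f_i]$ with $z=\sigma m_i$ gives $L_i\ge\sigma m_i^2/2$. Applying it to the best responses gives
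$$L_1+L_2\le \mathrm{NashConv}\le L_1+L_2+\frac{m_1^2+m_2^2}{2\sigma}\le(1+\sigma^{-2})(L_1+L_2).$$
Since $L_1+L_2$ is affine in the policies, averaging improves exploitability by at most the factor $1+\sigma^{-2}$.

**The finite case.** This argument works because few types are nearly indifferent. In a finite game the equilibrium depends on the realized noise, and it tends to create exact ties. Moreover, the scarcity of ties must hold under the belief at almost every information state. Section 4 deals with both difficulties.

## 3 Background in Sequential Imperfect Information Games

We consider a finite two-player zero-sum game with perfect recall and positive chance probabilities. Every play $z$ contains at most $H$ decisions, including at least one by each player. Every information state $x\in\mathcal X_1\cup\mathcal X_2$ has between $2$ and $A$ actions. We write $x\in z$ if $z$ passes through $x$. We set $\chi(x)=1$ on $\mathcal X_1$ and $\chi(x)=-1$ on $\mathcal X_2$. The *level* of $x$ is the number of earlier decisions of its owner. Distinct states with the same owner and level never lie on the same play.

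**Reach probabilities.** A profile $\pi=(\pi^1,\pi^2)$ assigns a distribution $\pi_x$ to each state and induces a law $P^\pi$ on plays. For $x\in\mathcal X_i$ we have $P^\pi(x)=\rho^{\pi^i}(x)\rho^{\pi^{-i}}(x)$, where the second factor includes chance. Let $P$ be the law under the uniform policy. Put
$$w(x)=P(x\in z),\qquad w(x,x')=P(x\in z,\ x'\in z),\qquad P(x'|x)=w(x,x')/w(x).$$
Throughout, $x$ and $x'$ belong to opposite players.

**Definition 3.1.** The *exposure* of the game is $\delta=\max_{x,x'}P(x'|x)$, with $x$ ranging over the states of both players.

Exposure does not depend on the payoffs. If each player is dealt one of $N$ private types, uniformly and independently, and receives no further signal about the other's type, then $\delta\le1/N$.

### 3.1 Smoothed Games

**Definition 3.2.** Fix $0<\tau\le1/(2A)$ and $0<\sigma\le1$. In a *smoothed game*:

1. Each $\pi_x$ lies in $\Delta_x$, the set of distributions giving every action probability at least $\tau$. The set of such profiles is $\Pi$.
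2. The payoff of player 1 is $u(z)=u_0(z)+\sum_{(x,a)\in z}\chi(x)\,\xi(x,a)$, where $|u_0|\le1$ is arbitrary. The variables $\xi(x,a)\in[-1,1]$ are independent. At each $x$, all but at most one of them have a density bounded by $1/\sigma$.

The noise is drawn once, before learning starts. We write $v_{x,a}$ for the vertex of $\Delta_x$ that favors $a$.

**Values and exploitability.** Let $V(\pi)=\mathbb E_\pi u$, $V^1=-V^2=V$, and $Q_\pi(x,a)=\chi(x)\mathbb E_\pi[u\mid x,a]$. The head-to-head advantage of $\mu$ over $\pi$, summed over both seats, and the exploitability of $\pi$ are
$$G(\mu,\pi)=V(\mu^1,\pi^2)-V(\pi^1,\mu^2),\qquad \mathrm{NashConv}(\pi)=\max_{\mu\in\Pi}G(\mu,\pi).$$
The function $G$ is antisymmetric, and affine in the realization plans of each argument. Averages of policies are always taken in realization plans.

Replacing $\pi^i$ by $\mu^i$ one level at a time, starting from the first, gives the standard identity
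$$V^i(\mu^i,\pi^{-i})-V^i(\pi)=\sum_{x\in\mathcal X_i}P^{(\mu^i,\pi^{-i})}(x)\,\langle Q_\pi(x,\cdot),\mu_x-\pi_x\rangle. \tag{1}$$
It holds for any payoff function on plays.

**Constants.** Put $\Lambda=\tau^{-H}$. The letter $C$ denotes a quantity at most $(\Lambda/\sigma)^{O(1)}$, with an absolute exponent, and may change between occurrences. We write $a\lesssim b$ for $a\le Cb$. In particular $H,A\lesssim1$.

### 3.2 Follow the Regularized Leader

The counterfactual value at $x\in\mathcal X_i$ is $c_\pi(x,a)=\rho^{\pi^{-i}}(x)Q_\pi(x,a)$. Given continuous, strictly convex regularizers $\psi_x$ on $\Delta_x$, FoReL is the dynamics
$$\dot y_t(x,a)=c_{\pi_t}(x,a),\qquad \pi_{t,x}=\arg\max_{p\in\Delta_x}\ \langle y_t(x,\cdot),p\rangle-\psi_x(p).$$
Let $\psi_x^*(y)$ be the value of this maximum. Following Perolat et al. (2021), define for $\mu\in\Pi$
$$J_\mu(y)=\sum_i\sum_{x\in\mathcal X_i}\rho^{\mu^i}(x)\big[\psi_x^*(y(x,\cdot))-\langle y(x,\cdot),\mu_x\rangle+\psi_x(\mu_x)\big].$$
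This quantity is nonnegative, and it vanishes when $\mu$ is the policy induced by $y$.

## 4 Head-to-Head Play and Exploitability

In Sections 4 to 6 we fix a smoothed game with exposure $\delta\le1/2$ and a number $\beta\in(0,1)$. We set
$$\tilde\delta=\delta\big(\log_2^2(1/\delta)+\log_2(1/\beta)\big).$$

**Theorem 4.1.** *With probability at least $1-\beta$ over $\xi$, all $\pi,\pi'\in\Pi$ satisfy*
$$\mathrm{NashConv}(\pi')\le C\Big(\mathrm{NashConv}(\pi)+\max\{G(\pi,\pi'),0\}+\tilde\delta^{\,2}\Big), \tag{2}$$
*where $C=(\tau^{-H}/\sigma)^{O(1)}$.*

The proof has three steps. We construct a reference profile, show that it has few near-ties, and compare all other profiles with it.

**A reference profile.** We use the zero-sum reward transformation of Perolat et al. (2021), in the Euclidean form with trembles considered by Liu et al. (2024). It appears only in the analysis. For $\eta\in(0,1]$ and $\phi(p)=\|p\|_2^2/4$, let
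$$U_\pi(z)=u(z)-\eta\sum_{x\in z}\chi(x)\phi(\pi_x),\qquad F(\pi)=\mathbb E_\pi U_\pi .$$
Let $\hat\pi$ be the saddle point of $F$ on $\Pi$, and put $q(x,a)=\chi(x)\mathbb E_{\hat\pi}[U_{\hat\pi}\mid x,a]$. The *margin* $m(x)$ is the difference between the two largest entries of $q(x,\cdot)$. Define
$$\ell_x(p)=\langle q(x,\cdot),\hat\pi_x-p\rangle+\eta\phi(p)-\eta\phi(\hat\pi_x),\qquad \mathcal L(\pi)=\sum_xw(x)\ell_x(\pi_x),$$
$$d_\pi(x)=\|\pi_x-\hat\pi_x\|_1,\qquad D_\pi(x)=\sum_{x'}P(x'|x)\,d_\pi(x').$$
Thus $D_\pi(x)$ is the displacement of the opponent as seen from $x$.

**Lemma 4.1.** *The saddle point exists, is unique and is continuous in $\xi$. For all $\pi\in\Pi$ we have $\ell_x(\pi_x)\ge\eta\, d_\pi(x)^2/(4A)$. If $m(x)\ge\eta$, we also have $\ell_x(\pi_x)\ge m(x)d_\pi(x)/4$. Moreover,*
$$\mathcal L(\pi)/\Lambda\le F(\hat\pi^1,\pi^2)-F(\pi^1,\hat\pi^2)\le\Lambda\mathcal L(\pi). \tag{3}$$
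(Proof in Appendix A.)

The density of near-ties seen from $x$ is
$$\kappa(x)=\sup_{s\ge\eta}\frac{M_x(s)}s,\qquad M_x(s)=\sum_{x'}P(x'|x)\,\mathbf 1[m(x')\le s].$$
When it is small, any displacement visible from $x$ is costly to the opponent.

**Lemma 4.2.** *If $K>0$ and $\kappa(x)\le K$, then $D_\pi(x)^2\le36AK\sum_{x'}P(x'|x)\ell_{x'}(\pi_{x'})$ for all $\pi\in\Pi$.* (Proof in Appendix A.)

**Near-ties are rare.** To preserve a tie at $x$ while its reward varies, the opponent has to move. Lemma 4.2 and small exposure limit that movement.

**Lemma 4.3.** *There is $1\le C_0\lesssim1$, independent of $\eta$, with the following property. Let $B$ be a set of at most $k$ states with the same owner and level, and fix distinct actions $a_x,b_x$ at each $x\in B$. For all $K,s>0$,*
$$\Pr\Big(\forall x\in B:\ \kappa(x)\le K,\ |q(x,a_x)-q(x,b_x)|\le s\Big)\le\big(C_0(s+Kk\delta)\big)^{|B|}.$$
(Proof in Appendix B.)

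The lemma assumes a bound on $\kappa$, which is what we want to prove. However, a bound $2K$ at the opponent's states yields a bound $K$ at $x$, with high probability. We can therefore start from a trivial bound and halve it repeatedly.

**Lemma 4.4.** *There are $1\le K\lesssim1$ and an integer $k$ with $\tilde\delta\le k\delta\le11\tilde\delta$ such that, if $\eta:=Kk\delta\le1$, then with probability at least $1-\beta$*
$$\sum_xw(x)\,\mathbf 1[\kappa(x)>K]\le H\delta^2. \tag{4}$$
(Proof in Appendix C.)

**Comparison with the reference.** From now on $K$ and $\eta$ are those of Lemma 4.4. The rest of the argument is deterministic.

**Lemma 4.5.** *If $\eta\le1$ and (4) holds, then for all $\pi,\pi'\in\Pi$*
$$\sum_xw(x)D_\pi(x)^2\lesssim\mathcal L(\pi)+\eta^2, \tag{5}$$
$$\frac{\mathcal L(\pi)}{2\Lambda}-C\eta^2\le G(\hat\pi,\pi)\le2\Lambda\mathcal L(\pi)+C\eta^2, \tag{6}$$
$$G(\pi',\pi)+\frac{\mathcal L(\pi')}{4\Lambda}\lesssim\mathcal L(\pi)+\eta^2. \tag{7}$$
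(Proof in Appendix D.)

*Proof of Theorem 4.1.* If $\eta>1$, then $1\lesssim\tilde\delta$, and (2) holds because $\mathrm{NashConv}\lesssim1$. Otherwise assume (4). Dropping $\mathcal L(\pi')\ge0$ in (7) and maximizing over $\pi'$ gives
$$\mathrm{NashConv}(\pi)\lesssim\mathcal L(\pi)+\eta^2\quad\text{for all }\pi\in\Pi. \tag{8}$$
By (7) and antisymmetry, $\mathcal L(\pi')\lesssim\max\{G(\pi,\pi'),0\}+\mathcal L(\pi)+\eta^2$. By (6), $\mathcal L(\pi)\lesssim\mathrm{NashConv}(\pi)+\eta^2$. Now apply (8) to $\pi'$ and use $\eta\lesssim\tilde\delta$. ∎

Let $\mathcal E$ be the event (4), or the sure event if $\eta>1$. It has probability at least $1-\beta$ and does not depend on any learning algorithm.

## 5 Exploitability of the Current Policy

**Arbitrary no-regret learning.** For $\pi_1,\dots,\pi_T\in\Pi$ with average $\bar\pi_T$, the sum of the players' external regrets is
$$\mathrm{Reg}_T=\max_{\mu\in\Pi}\sum_tG(\mu,\pi_t)=T\,\mathrm{NashConv}(\bar\pi_T).$$

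**Theorem 5.1.** *On $\mathcal E$, every sequence in $\Pi$ satisfies*
$$\frac{\mathrm{Reg}_T}T\le\frac1T\sum_{t=1}^T\mathrm{NashConv}(\pi_t)\le C\Big(\frac{\mathrm{Reg}_T}T+\tilde\delta^{\,2}\Big).$$

*Proof.* The first inequality is convexity. The numbers $G(\bar\pi_T,\pi_t)$ have mean zero and are at least $-\mathrm{NashConv}(\bar\pi_T)$. Their positive parts therefore have mean at most $\mathrm{NashConv}(\bar\pi_T)$. Apply (2) with $\pi=\bar\pi_T$ and $\pi'=\pi_t$, and average. ∎

The sequence may depend on $\xi$ and may come from sampled or bandit feedback. The two players may use different algorithms.

**FoReL.** The current policy of FoReL never loses to its own time average. This gives a bound at every time.

**Theorem 5.2.** *On $\mathcal E$, every FoReL trajectory satisfies, for all $t>0$,*
$$\mathrm{NashConv}(\pi_t)\le C\big(J_0/t+\tilde\delta^{\,2}\big),\qquad J_0=\max_{\mu\in\Pi}J_\mu(y_0).$$
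*If $y_0=0$ and $\psi_x$ is $w(x)$ times the negative entropy, then $J_0\le H\ln A$.*

*Proof.* For fixed $\mu$, (1) gives $\frac d{dt}J_\mu(y_t)=-G(\mu,\pi_t)$, as in the proof of Lemma 3.1 of Perolat et al. (2021). If $\bar\pi_t$ is the time average, then
$$t\,G(\mu,\bar\pi_t)=J_\mu(y_0)-J_\mu(y_t)\quad\text{for all }\mu\in\Pi .$$
Maximizing over $\mu$ gives $\mathrm{NashConv}(\bar\pi_t)\le J_0/t$. Choosing $\mu=\pi_t$ makes $J_\mu(y_t)=0$, so $G(\bar\pi_t,\pi_t)\le0$. Now apply (2). For the last claim, $J_\mu(0)\le\sum_x(\max\psi_x-\min\psi_x)$ and $\sum_xw(x)\le H$. ∎

In discrete time, suppose $G(\pi_{t+1},\bar\pi_t)\ge-\varepsilon_t$. Then (2) gives $\mathrm{NashConv}(\pi_{t+1})\le C(\mathrm{Reg}_t/t+\varepsilon_t+\tilde\delta^2)$. This covers every iterate of any method that approximately best responds to the past, including fictitious play with $\varepsilon_t=0$.

**Remark (unperturbed games).** Start from any game of Section 3 with payoff $u_0$. Give each player an independent private label in $\{1,\dots,N\}$, so that $\delta\le1/N$, and smooth the game with noise uniform on $[0,\sigma]$. The noise changes any value by at most $H\sigma$. Imposing trembles on a deviation changes its value by at most $2HA\tau$. So exploitability in the original game is at most $\mathrm{NashConv}+2H\sigma+4HA\tau$. Choosing $\sigma,\tau$ small and then $N$ large makes the long-run exploitability of FoReL arbitrarily small, with high probability and with a policy-independent reward.

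## 6 Fast Convergence of Counterfactual Regret Minimization

At each state, CFR runs regret matching over the vertices of $\Delta_x$. Put
$$r_t(x,a)=\langle c_{\pi_t}(x,\cdot),v_{x,a}-\pi_{t,x}\rangle/w(x).$$
Starting from $R_0=0$, both players update $R_t=R_{t-1}+r_t$, or $R_t=(R_{t-1}+r_t)^+$ for regret matching⁺. The next policy at $x$ mixes the vertices $v_{x,a}$ in proportion to $R_t^+(x,a)$, and is arbitrary if these all vanish. The division by $w(x)$ does not affect the iterates.

**Theorem 6.1.** *On $\mathcal E$, both versions satisfy, for all $T\ge1$,*
$$\mathrm{NashConv}(\bar\pi_T)\le C\Big(\frac1T+\frac{\tilde\delta}{\sqrt T}\Big),\qquad \sum_{t=1}^T\mathrm{NashConv}(\pi_t)\le C\big(1+T\tilde\delta^{\,2}\big).$$
(Proof in Appendix E.)

Thus CFR has rate $C/T$ during its first $\tilde\delta^{-2}$ iterations. Among those iterations, at most $C/\varepsilon$ have exploitability above $\varepsilon$.

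## 7 Tightness

**Cycles of order $\delta^2$ can remain.**

**Theorem 7.1.** *There is an absolute $c_0>0$ such that, for every $N\ge2$ and $\beta\in(0,1)$, some smoothed game with $H=A=2$, $\tau=1/4$, $\sigma=1/2$ and $\delta=1/N$ has the following property. With probability at least $1-\beta$, FoReL with an entropic regularizer and $y_0=0$ satisfies $\liminf_{t\to\infty}\mathrm{NashConv}(\pi_t)\ge c_0\delta^2$.* (Proof in Appendix F.)

So the additive term in Theorems 4.1 and 5.2 is optimal up to logarithms, over the class of smoothed games.

**Trembles and depth matter.**

**Proposition 7.1.** *Let $H\ge2$, $A=2$, $\sigma=1/(8H^2)$ and $0\le\tau\le1/(16H)$. There are games as in Definition 3.2, with arbitrarily small $\delta$, in which every realization of the noise admits an equilibrium $\pi$ and a profile $\pi'$ with $G(\pi,\pi')\le2\tau^{H-1}$ and $\mathrm{NashConv}(\pi')\ge1/2$.* (Proof in Appendix F.)

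For these parameters the constant in (2) must be at least $\tau^{1-H}/4$, and no constant works at $\tau=0$.

## 8 Conclusion

In smoothed two-player zero-sum games with fixed $H$, $\tau$ and $\sigma$, the worst-case exploitability of the cycles of FoReL is $\delta^2$ up to logarithms. Above this level, averaging improves the mean exploitability of any sequence of policies by at most a constant factor. The same property gives plain CFR a rate of $1/T$ for about $\delta^{-2}$ iterations.

Our analysis requires private information on both sides, and independent noise across information states. We leave open what happens when only one player is informed, when the noise is correlated, and when unbounded noise takes the place of trembles.

## A Proofs of Lemmas 4.1 and 4.2

**Basic estimates.** Let $P_c(z)$ be the product of the chance probabilities on $z$. For $\pi,\mu\in\Pi$,
$$P(z)/\Lambda\le P^\pi(z)\le P_c(z)\le\Lambda P(z), \tag{9}$$
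$$|P^\pi(z)-P^\mu(z)|\le\Lambda P(z)\sum_{x\in z}\|\pi_x-\mu_x\|_1 . \tag{10}$$
The first holds because the action probabilities on a play have product in $[\tau^H,1]$. The second holds because a product of numbers in $[0,1]$ changes by at most the sum of the changes in its factors. Counting decisions along a play gives
$$\sum_xw(x)\le H,\qquad 1\le\sum_{x'}P(x'|x)\le H. \tag{11}$$
Finally, $|u|$, $|U_\pi|$, $|q|$ and $|\ell_x|$ are all $\lesssim1$.

**Proof of Lemma 4.1.** In realization plans, $\Pi$ is a product of two compact convex sets. Each term $\rho^{\pi^i}(x)\phi(\pi_x)$ is the perspective of a convex function, so it is convex in the plan of its owner $i$. Its coefficient $\rho^{\pi^{-i}}(x)$ is nonnegative and affine in the opponent's plan. Thus $F$ is continuous and concave-convex, and it has a saddle point $\hat\pi$.

Apply (1) to the fixed payoff $U_{\hat\pi}$ and add the change in player $i$'s own $\phi$ terms. The loss of player $i$ in the game $F$, when deviating to $\pi^i$, is then
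$$\sum_{x\in\mathcal X_i}P^{(\pi^i,\hat\pi^{-i})}(x)\,\ell_x(\pi_x).$$
Deviations at a single state show that $\ell_x\ge0$ on $\Delta_x$. Summing over both players and using (9) gives (3).

Since $\ell_x\ge0$, the point $\hat\pi_x$ maximizes $f(p)=\langle q(x,\cdot),p\rangle-\eta\phi(p)$ on $\Delta_x$. Strong concavity gives
$$\ell_x(p)\ge\tfrac\eta4\|p-\hat\pi_x\|_2^2\ge\tfrac\eta{4A}\|p-\hat\pi_x\|_1^2.$$
With (3), this proves uniqueness. Continuity in $\xi$ follows from uniqueness and compactness.

Suppose $m(x)\ge\eta$, and let $v$ be the vertex favoring the best action. A point $p\in\Delta_x$ with $\|p-v\|_1=d$ moves mass $d/2$ away from that action. Hence $\langle q(x,\cdot),v-p\rangle\ge m(x)d/2$ and $\phi(p)-\phi(v)\ge\langle v/2,p-v\rangle\ge-d/4$. So $f(v)-f(p)\ge m(x)d/4$. This shows that $\hat\pi_x=v$ and gives the linear bound. ∎

**Proof of Lemma 4.2.** Let $L=\sum_{x'}P(x'|x)\ell_{x'}(\pi_{x'})$ and $s\ge\eta$. By the linear bound, states with $m(x')>s$ contribute at most $4L/s$ to $D_\pi(x)$. The other states have conditional mass at most $Ks$, so they contribute at most $2Ks$. By Cauchy–Schwarz and the quadratic bound, they also contribute at most $\sqrt{4AKsL/\eta}$.

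If $\sqrt{L/K}\ge\eta$, take $s=\sqrt{L/K}$ to get $D_\pi(x)\le6\sqrt{KL}$. Otherwise take $s=\eta$. Then $L/\eta\le\sqrt{KL}$, and $D_\pi(x)\le(2\sqrt A+4)\sqrt{KL}$. ∎

## B Proof of Lemma 4.3

Exchanging $a_x$ and $b_x$ if needed, assume that $\xi(x,a_x)$ has density at most $1/\sigma$. Condition on all noise coordinates other than $\xi(x,a_x)$, $x\in B$. Let $S\subseteq[-1,1]^B$ be the Borel set on which the event occurs.

Take $\xi,\xi'\in S$ and put $\zeta_x=|\xi'(x,a_x)-\xi(x,a_x)|$. The objects $F',\hat\pi',q'$ are defined from $\xi'$. The objects $F,\hat\pi,q,\mathcal L,D,\kappa$ are defined from $\xi$.

**Step 1: the opponent moves little.** By (9), $|F-F'|\le\Lambda\sum_{y\in B}w(y)\zeta_y$ on $\Pi$. Since $\hat\pi'$ is a saddle point of $F'$, we have $F'(\hat\pi^1,\hat\pi'^2)\le F'(\hat\pi'^1,\hat\pi^2)$. So (3) gives
$$\mathcal L(\hat\pi')\le2\Lambda^2\sum_{y\in B}w(y)\zeta_y .$$
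The definition of exposure gives $w(x,x')\le\delta w(x')$, that is, $P(x'|x)\le\delta w(x')/w(x)$. For $x\in B$, Lemma 4.2 therefore yields
$$D_{\hat\pi'}(x)^2\lesssim\frac{K\delta}{w(x)}\sum_{y\in B}w(y)\zeta_y. \tag{12}$$

**Step 2: action values move little.** Fix $x\in B$, with owner $i$, and an action $a$. Let $W_a(\nu^i,\mu^{-i})$ be the expectation of $\chi(x)U_{(\nu^i,\mu^{-i})}$ under $(\nu^i,\mu^{-i})$, given $(x,a)$, after deleting player $i$'s own $\phi$ terms at $x$ and before $x$. By perfect recall, the deleted terms are the same on all plays through $x$.

The function $W_a$ depends on $\nu^i$ only at the states following $(x,a)$. As a function of the policy at those states, $\chi(x)F$ is a positive multiple of $W_a$ plus a constant. So $\hat\pi^i$ maximizes $W_a(\cdot,\hat\pi^{-i})$, and
$$q(x,a)-q(x,b)=\max_{\nu^i}W_a(\nu^i,\hat\pi^{-i})-\max_{\nu^i}W_b(\nu^i,\hat\pi^{-i}).$$
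The same formula holds under $\xi'$.

Fix $\nu^i$ and replace $\hat\pi^{-i}$ by $\hat\pi'^{-i}$. By (10), the probabilities of the plays through $x$ change by at most $\Lambda w(x)D_{\hat\pi'}(x)$ in total. The conditioning event has probability at least $w(x)/(A\Lambda)$. The integrand is $\lesssim1$, and it changes by at most $\eta\sum_{x'\in z}d_{\hat\pi'}(x')$. Using (9) for this last term, $W_a$ changes by $\lesssim D_{\hat\pi'}(x)$, uniformly in $\nu^i$.

A play through $x$ meets no other state of $B$. So replacing $\xi$ by $\xi'$ in the payoff shifts $W_{a_x}$ by exactly $\pm\zeta_x$ and leaves $W_{b_x}$ unchanged. Both $\xi$ and $\xi'$ give a tie within $s$, hence
$$\zeta_x\le2s+CD_{\hat\pi'}(x). \tag{13}$$

**Step 3: the set $S$ is thin.** Order $B$ as $x_1,x_2,\dots$ by decreasing weight $w$. Suppose that $\xi$ and $\xi'$ agree at $x_1,\dots,x_{j-1}$, and let $Z=\max_{x\in B}w(x)\zeta_x$. Every state with $\zeta_x>0$ has weight at most $w(x_j)$. So (12) and (13) give
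$$Z\le2s\,w(x_j)+C\sqrt{Kk\delta\,Z\,w(x_j)}.$$
It follows that $\zeta_{x_j}\le Z/w(x_j)\le h$, where $h=4s+C^2Kk\delta$.

Thus, once the first $j-1$ coordinates of a point of $S$ are fixed, its $j$-th coordinate lies in an interval of length $h$. Let $f_j$ be the conditional probability of $S$ given the first $j$ coordinates. Independence and the density bound give $\sup f_{j-1}\le(h/\sigma)\sup f_j$. Hence $\Pr(S)\le(h/\sigma)^{|B|}$. ∎

## C Proof of Lemma 4.4

Set
$$n=\lceil\log_2(1/\delta)\rceil,\qquad k=\lceil n^2+3n+\log_2(1/\beta)\rceil,\qquad K=72C_0HA^2.$$
Then $\tilde\delta\le k\delta\le11\tilde\delta$ and $\eta=Kk\delta\ge\delta$. Let $p(K')=\max_x\Pr(\kappa(x)>K')$. We claim that
$$p(K')\le(n+1)3^{-k}+p(2K')/\delta\quad\text{for all }K'\ge K. \tag{14}$$

Fix $x$ and $s\ge\eta$. We have $M_x(s)\le Y(s)+Y_{\rm bad}$, where
$$Y(s)=\sum_{x'}P(x'|x)\mathbf 1[m(x')\le s,\ \kappa(x')\le2K'],\qquad Y_{\rm bad}=\sum_{x'}P(x'|x)\mathbf 1[\kappa(x')>2K'].$$

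**Moments of $Y(s)$.** Number the actions at each state. For a level $j$ and a pair $a<b$, let $Z=\sum_{x'}P(x'|x)I_{x'}$. The sum is over the opponent's states of level $j$ that have both actions, and $I_{x'}$ is the indicator of
$$\kappa(x')\le2K'\quad\text{and}\quad|q(x',a)-q(x',b)|\le s.$$
The coefficients in $Z$ are at most $\delta$ and sum to at most $1$. By Lemma 4.3, a product of $l\le k$ distinct indicators has mean at most $\theta^l$, where $\theta=C_0(s+2K'k\delta)$.

Expand $\mathbb EZ^k$, insert this bound, and sum over the indices from last to first. An index either repeats an earlier one, with total coefficient at most $k\delta$, or is new and brings a factor $\theta$. Hence
$$\|Z\|_{L^k}\le\theta+k\delta\le3C_0(s+K'k\delta).$$
The variable $Y(s)$ is bounded by a sum of at most $HA^2$ such variables. Therefore
$$\|Y(s)\|_{L^k}\le\frac K{24}(s+K'k\delta)\le\frac{K's+K'\eta}{24}\le\frac{K's}{12}.$$
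Markov's inequality gives $\Pr(Y(s)>K's/4)\le3^{-k}$.

**The remaining states.** We have $\mathbb EY_{\rm bad}\le Hp(2K')$ and $K'\eta/4\ge H\delta$. So $\Pr(Y_{\rm bad}>K'\eta/4)\le p(2K')/\delta$.

**Union over scales.** If $\kappa(x)>K'$, then $M_x(s')>K's'$ for some $s'\ge\eta$. Here $s'<1$, because $M_x\le H\le K'$. Rounding $s'$ up gives $s=2^l\eta$, with $0\le l\le n$, such that $M_x(s)>K's/2$. Then $Y(s)>K's/4$ or $Y_{\rm bad}>K'\eta/4$. This proves (14).

**Iteration.** We always have $\kappa\le H/\eta\le2^nK$, so $p(2^nK)=0$. Applying (14) $n$ times gives
$$p(K)\le(n+1)3^{-k}\delta^{-n}\le2^{n+n^2-k}\le\beta\delta^2 .$$
The left side of (4) therefore has mean at most $H\beta\delta^2$. Markov's inequality finishes the proof. ∎

## D Proof of Lemma 4.5

Call $x$ *good* if $\kappa(x)\le K$. By (4), the other states have total weight at most $H\eta^2$.

**Proof of (5).** At good states apply Lemma 4.2, and sum using $\sum_xw(x,x')\le Hw(x')$. At the other states use $D_\pi\le2H$.

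**Proof of (6).** By (11), Cauchy–Schwarz and (5),
$$\sum_xw(x)d_\pi(x)\le\sum_{x'}w(x')D_\pi(x')\lesssim\sqrt{\mathcal L(\pi)+\eta^2}.$$
By (9) and (10), the function $F-V$ is $C\eta$-Lipschitz for the distance $\sum_xw(x)\|\pi_x-\mu_x\|_1$. Hence $G(\hat\pi,\pi)$ differs from the middle term of (3) by at most
$$C\eta\sqrt{\mathcal L(\pi)+\eta^2}\le\frac{\mathcal L(\pi)}{2\Lambda}+C\eta^2.$$
Together with (3), this gives (6).

**Proof of (7).** Write $G(\pi',\pi)=-G(\hat\pi,\pi')+G(\hat\pi,\pi)+\Omega$. Here $\Omega$ equals
$$V(\pi'^1,\pi^2)-V(\pi'^1,\hat\pi^2)-V(\hat\pi^1,\pi^2)+V(\hat\pi)$$
minus the same expression with $\pi$ and $\pi'$ exchanged. The displayed expression is
$$\sum_zP_c(z)u(z)\big(\rho^{\pi'^1}(z)-\rho^{\hat\pi^1}(z)\big)\big(\rho^{\pi^2}(z)-\rho^{\hat\pi^2}(z)\big).$$
Bounding each difference of products as in (10), we obtain
$$|\Omega|\lesssim I:=\sum_{x,x'}w(x,x')\,d_\pi(x)\,d_{\pi'}(x'),$$
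where the sum is over ordered pairs.

Pairs containing a state that is not good contribute $\lesssim\eta^2$. Fix $\lambda\ge1$ and divide the other pairs into three classes. We use $d\le2$ and the linear bound of Lemma 4.1.

1. *Pairs with $m(x')\ge\lambda\max\{m(x),\eta\}$.* For fixed $x'$, the eligible $x$ have conditional mass at most $M_{x'}(m(x')/\lambda)\le Km(x')/\lambda$. The contribution is at most $8K\mathcal L(\pi')/\lambda$.
2. *Pairs with $m(x)\ge\eta$ and $m(x')<\lambda m(x)$.* For fixed $x$, the eligible $x'$ have conditional mass at most $K\lambda m(x)$. The contribution is at most $8K\lambda\mathcal L(\pi)$.
3. *Pairs with $m(x)<\eta$ and $m(x')<\lambda\eta$.* The contribution is at most $4K\lambda\eta\sum_xw(x)\mathbf 1[m(x)<\eta]$. By (11), the last sum is at most $\sum_{x'}w(x')M_{x'}(\eta)\le HK\eta+H^2\eta^2$. So the contribution is $\lesssim\lambda\eta^2$.

Altogether $|\Omega|\le C\mathcal L(\pi')/\lambda+C\lambda(\mathcal L(\pi)+\eta^2)$. Choose $\lambda\lesssim1$ large enough that the first term is at most $\mathcal L(\pi')/(4\Lambda)$. Applying (6) to $\pi$ and to $\pi'$ gives (7). ∎

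## E Proof of Theorem 6.1

We first show that regret matching pays only for fluctuations around a fixed nonpositive vector.

**Lemma E.1.** *At one state, suppose $|r_t(a)+g(a)|\le e_t$ for all $a$ and $t$, with fixed $g(a)\ge0$. Then both versions of regret matching satisfy $\|R_T^+\|_2^2\le45A\sum_{t\le T}e_t^2$.*

*Proof.* Call $(t,a)$ *active* if $R_{t-1}(a)>0$ or $r_t(a)>0$. At an inactive pair, $R^+(a)$ stays zero. At any pair, $R_t^+(a)^2\le(R_{t-1}^+(a)+r_t(a))^2$. Since $\langle R_{t-1}^+,r_t\rangle=0$, it follows that $\|R_T^+\|_2^2\le\sum_{\rm active}r_t(a)^2$.

Fix $a$ and write $g=g(a)$. Call $t$ *rough* if $e_t\ge g/2$, and *calm* otherwise. Rough steps have $|r_t(a)|\le3e_t$, so they contribute at most $9\sum_te_t^2$. Calm steps exist only if $g>0$, and they have $-3g/2\le r_t(a)\le-g/2$.

Consider the counter $\lceil2R_t^+(a)/g\rceil$, which starts at zero. An active calm step lowers it by at least one, and an inactive step leaves it at zero. A rough step raises it by at most $6e_t/g+1\le8e_t/g$. So there are at most $\sum_{\rm rough}8e_t/g$ active calm steps. Each contributes at most $9g^2/4$, for a total of at most $18g\sum_{\rm rough}e_t\le36\sum_te_t^2$. Summing over $a$ proves the lemma. ∎

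In both versions $R_T\ge\sum_tr_t$. So (1), (11) and Cauchy–Schwarz give
$$\mathrm{Reg}_T^2\le\Big(\sum_xw(x)\|R_T^+(x,\cdot)\|_2\Big)^2\le H\sum_xw(x)\|R_T^+(x,\cdot)\|_2^2. \tag{15}$$
Note that $\rho^{\pi^{-i}}(x)\le\Lambda w(x)$, so $|r_t|\lesssim1$. If $\eta>1$, Lemma E.1 with $g=0$ gives $\mathrm{Reg}_T\lesssim\sqrt T$, and both claims follow from $1\lesssim\tilde\delta$. Assume now that $\eta\le1$ and that (4) holds.

**Fluctuations of the regrets.** Since $|Q_{\hat\pi}-q|\le H\eta$, every $y\in\mathcal X_i$ and $p\in\Delta_y$ satisfy
$$\big|\langle c_{\hat\pi}(y,\cdot),p-\hat\pi_y\rangle+\rho^{\hat\pi^{-i}}(y)\ell_y(p)\big|\lesssim\eta\,w(y). \tag{16}$$
Fix $x\in\mathcal X_i$ and $\pi\in\Pi$. Write $y\succeq x$ if $y$ is $x$ or a later state of player $i$ following $x$. Put
$$S_\pi(x)=\frac1{w(x)}\sum_{y\succeq x}w(y)\ell_y(\pi_y).$$
Perfect recall gives $\sum_{y\succeq x}w(y)\le Hw(x)$, so $S_\pi(x)\lesssim1$. Also $\sum_xw(x)S_\pi(x)\le H\mathcal L(\pi)$.

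As in (10), replacing $\pi^{-i}$ by $\hat\pi^{-i}$ changes $c_\pi(x,a)$ by $\lesssim w(x)D_\pi(x)$. The telescoping argument behind (1), applied below $(x,a)$, gives
$$c_{(\pi^i,\hat\pi^{-i})}(x,a)-c_{\hat\pi}(x,a)=\sum_y\omega_y\langle c_{\hat\pi}(y,\cdot),\pi_y-\hat\pi_y\rangle.$$
Here $y$ ranges over player $i$'s states following $(x,a)$, and $\omega_y\in[0,1]$ is the product of that player's probabilities in between. By (16),
$$|c_\pi(x,a)-c_{\hat\pi}(x,a)|\lesssim w(x)\big(D_\pi(x)+S_\pi(x)+\eta\big).$$

Define $g(x,a)=\rho^{\hat\pi^{-i}}(x)\ell_x(v_{x,a})/w(x)\ge0$. Apply (16) at $x$, once with $p=v_{x,a}$ and once with $p=\pi_{t,x}$. With the last display, this gives
$$|r_t(x,a)+g(x,a)|\le e_t(x):=C\big(D_{\pi_t}(x)+S_{\pi_t}(x)+\eta\big).$$
By (5) and $S_\pi^2\lesssim S_\pi$, we get $\sum_xw(x)e_t(x)^2\lesssim\mathcal L(\pi_t)+\eta^2$.

**Closing the bound.** By (6), and since $\sum_tG(\hat\pi,\pi_t)\le\mathrm{Reg}_T$,
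$$\sum_{t\le T}\mathcal L(\pi_t)\lesssim\mathrm{Reg}_T+T\eta^2. \tag{17}$$
Lemma E.1 and (15) now give $\mathrm{Reg}_T^2\lesssim\mathrm{Reg}_T+T\eta^2$. Hence $\mathrm{Reg}_T\lesssim1+\eta\sqrt T$, which is the first claim. The second follows from (8), (17) and $\eta\sqrt T\le1+T\eta^2$. ∎

## F Proofs of Theorem 7.1 and Proposition 7.1

**Proof of Theorem 7.1.** Let $\epsilon=1/288$. The players receive independent uniform private types $i,j\in\{1,\dots,N\}$ and simultaneously choose $a,b\in\{0,1\}$. The base payoff is $u_0=\epsilon(2a-\frac12)(2b-\frac12)$.

Let $I_0=[\epsilon/(4N),\epsilon/(3N)]$. Independently, draw $\alpha_i$ uniformly from $I_0\cup[\frac14,\frac12]$ and $\alpha'_j$ uniformly from $I_0\cup[-\frac12,-\frac14]$. Set $\xi(i,1)=-2\alpha_i$ and $\xi(j,1)=2\alpha'_j$, with no noise on action $0$. This is a smoothed game with the stated parameters.

Write the probabilities of action $1$ as $\frac14+\frac{p_i}2$ and $\frac14+\frac{q_j}2$, with $p_i,q_j\in[0,1]$. If $\bar p,\bar q$ are the means over types, then up to a constant
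$$V=\epsilon\bar p\bar q-\frac1N\sum_i\alpha_ip_i-\frac1N\sum_j\alpha'_jq_j.$$
At each state take the regularizer $w(x)[p\ln p+(1-p)\ln(1-p)]$ in this coordinate. FoReL starts at $p_i=q_j=\frac12$ and follows
$$\tfrac d{dt}\operatorname{logit}p_i=\epsilon\bar q-\alpha_i,\qquad \tfrac d{dt}\operatorname{logit}q_j=\alpha'_j-\epsilon\bar p .$$

Each draw falls in $I_0$ with probability $\epsilon/(3N+\epsilon)$. So with probability at least $(\epsilon/5)^2$, exactly one type of each player falls in $I_0$. Assume this happens. The logits of all other types decrease at rate at least $1/8$, so their coordinates are at most $e^{-t/8}$.

Let $p,q$ be the coordinates of the two special types. Write their draws as $\alpha=\epsilon q^*/N$ and $\alpha'=\epsilon p^*/N$, with $p^*,q^*\in[\frac14,\frac13]$. Up to errors of at most $\epsilon e^{-t/8}$, their logits have derivatives $\frac\epsilon N(q-q^*)$ and $\frac\epsilon N(p^*-p)$.

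Consider the sum of Bernoulli divergences $E=\mathrm{KL}(p^*\|p)+\mathrm{KL}(q^*\|q)$. The main terms cancel in its derivative, so $|\dot E|\le2\epsilon e^{-t/8}$. Pinsker's inequality gives $E(0)\ge1/9$. Hence $E(t)\ge1/9-16\epsilon=1/18$ for all $t$.

If $|p-p^*|$ and $|q-q^*|$ were both at most $1/20$, the bound $\mathrm{KL}(p^*\|p)\le(p-p^*)^2/(p(1-p))$ would give $E\le1/32$. So one of them exceeds $1/20$ at every time. As $t\to\infty$, deviations of the two special types alone gain
$$\frac\epsilon{N^2}\max_{p',q'\in[0,1]}\big[(p'-p^*)(q-q^*)-(q'-q^*)(p-p^*)\big]-o(1)\ \ge\ \frac\epsilon{80N^2}-o(1).$$

Finally, let chance first choose, publicly and uniformly, one of many copies of this game with independent noise. The exposure remains $1/N$, the dynamics in each copy is unchanged, and NashConv is the mean over copies. With enough copies, at least a fraction $\epsilon^2/50$ of them behave as above, with probability at least $1-\beta$. Take $c_0=\epsilon^3/4000$. ∎

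**Proof of Proposition 7.1.** Give the players independent uniform private labels in $\{1,\dots,N\}$, so that $\delta\le1/N$. Player 2 publicly chooses to stop or continue, up to $H-1$ times, and pays $1/(4H)$ to player 1 for each continuation. Player 1 then makes one binary choice. If player 2 continued all $H-1$ times, one of these two actions is a blunder that costs player 1 one unit. Otherwise the choice does not affect $u_0$. All noise is uniform on $[0,\sigma]$, so its total effect on a play lies in an interval of length $H\sigma=1/(8H)$.

In the profile $\pi$, player 1 favors the action with the higher reward and player 2 always favors stopping. Player 1's policy is dominant and avoids the blunder. Against it, continuing instead of stopping costs player 2 at least $\frac1{4H}-\tau-\frac1{8H}>0$. So $\pi$ is an equilibrium.

Let $\pi'$ agree with $\pi$, except that player 1 favors the blunder. The affected states are reached with probability $\tau^{H-1}$ under $\pi^2$, so $G(\pi,\pi')\le2\tau^{H-1}$. Also $V(\pi')\ge-\tau^{H-1}-H\sigma\ge-\frac3{32}$. If player 2 instead always favors continuing, the value is at most $\frac14+\sigma-(1-\tau)^H\le-\frac{21}{32}$. Hence $\mathrm{NashConv}(\pi')\ge\frac12$. ∎
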